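# How Many Best Subsets Can a Penalty Select in a Random Design?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection in regression has two standard forms. The leaps-and-bounds algorithm finds the best subset of every size, while AIC, BIC and $C_p$ charge a penalty for each covariate. We count the best subsets that are optimal for at least one value of the penalty. We assume $m$ independent standardized Gaussian covariates, Gaussian noise, coefficients of $O(\sqrt{\log n})$ standard errors, and $n\ge m(\log n)^{C_0}$ observations. Up to powers of $\log n$, the expected count is $\sqrt n$ when $m^{3/2}\le n\le m^2$, and it is at most $(mn)^{1/3}$ for smaller $n$. Hence almost every best subset is missed by every penalty when $n$ is below $m^2$ by a suitable power of $\log n$. When $n$ is above $m^2$ by such a factor, almost every best subset is selected. For $m^{3/2}\le n\le m^2$ we also show that, as the penalty varies, a covariate enters or leaves the model $m/\sqrt n$ times on average, again up to powers of $\log n$.

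**AMS 2000 Subject Classification.** Primary 62J05, secondary 60D05, 90C27.

**Key Words and Phrases.** subset selection, leaps and bounds, $\ell_0$ penalty, solution path, random design.

## 1 Introduction

Consider the regression model
$$y=\Phi\beta+\varepsilon,$$
with response $y\in\mathbb R^n$ and model matrix $\Phi=[\phi_1,\dots,\phi_m]$. For $S\subset[m]=\{1,\dots,m\}$, let $\mathrm{RSS}(S)$ be the residual sum of squares of the least squares fit on $S$. The leaps-and-bounds algorithm (Furnival and Wilson, 1974) solves, for each $k$, the problem that Ni and Huo (2006) call
$$\text{(FW)}\qquad \min_S\ \mathrm{RSS}(S)\quad\text{subject to } |S|=k .$$
Its solutions are the *best subsets*. The usual selection criteria instead solve
$$\min_S\ \mathrm{RSS}(S)+\lambda|S| \tag{1.1}$$
for some $\lambda>0$. Every solution of (1.1) is a best subset. We call a best subset *selectable* if it solves (1.1) for some $\lambda$.

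Ni and Huo (2006) invite a comparison of the two problems. They also observe in two data sets that some covariates join the best subset and later drop out. This paper makes both points quantitative. Let $N$ be the number of nonempty selectable subsets. Let $T$ be the total number of entries and exits of covariates as $\lambda$ decreases from $\infty$ to $0$. For an orthogonal design and a generic response, $N=T=m$. One might expect nearly the same for a random design with $n\gg m$, whose Gram matrix is close to the identity. We show that this requires $n$ to be about $m^2$.

We use the sampling scheme of the experiments of Ni and Huo: independent standardized Gaussian covariates and Gaussian noise. The coefficients are arbitrary, subject to a bound of $O(\sqrt{\log n})$ standard errors. Up to powers of $\log n$, Theorem 3.1 gives the following.

| Sample size | $\mathbb EN$ | $\mathbb ET$ |
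|---|---|---|
| $m(\log n)^{C_0}\le n\le m^{3/2}$ | between $(n/m)^{3/2}$ and $(mn)^{1/3}$ | between $\sqrt{mn}$ and $m^2/\sqrt n$ |
| $m^{3/2}\le n\le m^2$ | $\sqrt n$ | $m^2/\sqrt n$ |

When $n$ exceeds $m^2$ by a suitable power of $\log n$, both expectations are $(1+o(1))m$. Thus the threshold $m^2$ is located up to logarithms, and so is the order of both counts in the second row. We do not determine their order in the first row.

The proof studies *ties*, at which two subsets solve (1.1) together. An optimal subset cannot have many excluded covariates on the verge of entering, because some group of them would then enter profitably. This makes ties between similar subsets rare. We then show that the covariates in a tie split between the two subsets almost as if by coin tosses. In the second row of the table, the path therefore advances mainly by leaps that exchange about $m^2/n$ covariates and raise the size by only about $m/\sqrt n$.

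Deterministic relations between the two problems are given by Nikolova (2016) and Soussen et al. (2015). The latter identify the selectable subsets with the convex envelope of the points $(|S|,\mathrm{RSS}(S))$, and note that the choice between the formulations depends on how much this envelope omits. Shen et al. (2013) compare the two estimators statistically, and Essafri et al. (2026) give a recent method for computing penalized paths. We are not aware of an earlier estimate of $N$ or $T$ for a random design.

Several ideas come from elsewhere. Integrals over the boundaries between selection regions are used by Mikkelsen and Hansen (2018) to represent degrees of freedom. For the Sherrington–Kirkpatrick spin glass, Palmer and Pond (1979) gave the stability heuristic behind Lemma 5.4, and Le Doussal, Müller and Wiese (2012) predicted square-root magnetization jumps by the replica method. Moving one parameter to its critical value is the critical droplet construction (Newman and Stein, 2022). The sparse random subset in Lemma 5.4 follows Bollobás and Scott (2006), and Section 6 uses an exchangeable pair in the manner of Stein (1986).

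Section 2 collects basic facts, and Section 3 states the main theorem. Section 4 introduces a measure on ties, and Section 5 bounds their size. Section 6 proves the theorem. Sections 7 and 8 contain a discussion and the conclusion.

## 2 Review of Basics

### 2.1 Submodels and Optimality

The columns of $\Phi$ are linearly independent and have unit length. Put $\tau=\sqrt\lambda$, and call a subset *optimal* if it solves (1.1). Let $P_S$ be the projection on the span of the columns in $S$, and let $\rho_S=y-P_Sy$. For $j\notin K$, write
$$\phi_{j|K}=\phi_j-P_K\phi_j,\qquad \psi_{j|K}=\phi_{j|K}/\|\phi_{j|K}\|,\qquad g_j(K)=|\langle\psi_{j|K},y\rangle| .$$
Adding $j$ to $K$ lowers the residual sum of squares by $g_j(K)^2$. So if $S$ is optimal, with least squares coefficients $x$, then
$$g_j(S)\le\tau\quad(j\notin S),\qquad |x_j|\,\|\phi_{j|S\setminus\{j\}}\|\ge\tau\quad(j\in S). \tag{2.2}$$
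In particular, $|\langle\phi_j,\rho_S\rangle|\le\tau$ for all $j$, and $|x_j|\ge\tau$ for $j\in S$. For an ordered pair $(S,S')$ we always write
$$d=|S'|-|S|,\qquad s=|S\triangle S'|,\qquad\text{so that } |S'\setminus S|=(s+d)/2 .$$

Matrix norms are operator norms unless marked $F$ for Frobenius. Call $\Phi$ *well conditioned* if $\|\Phi^T\Phi-I\|\le1/2$. In that case every Gram matrix of vectors $\phi_{j|K}$ with a common $K$ has eigenvalues in $[1/2,3/2]$. For the vectors $\psi_{j|K}$ the eigenvalues lie in $[1/3,3]$.

**Lemma 2.1** *Let $\Phi$ be well conditioned, and let $S,S'$ be optimal with coefficients $x,x'$. Then $u=x'-x$ satisfies $\|u\|\le2\tau\sqrt s$ and $\|\Phi u\|^2\le2\lambda s$.*

**Proof.** The vector $u$ is supported on $S\cup S'$, and $\Phi u=\rho_S-\rho_{S'}$. Hence $\langle\phi_j,\Phi u\rangle$ is zero on $S\cap S'$ and at most $\tau$ in absolute value on $S\triangle S'$. It follows that $\|u\|^2/2\le\|\Phi u\|^2\le\tau\sqrt s\,\|u\|$. $\square$

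Optimality depends on $y$ only through its projection $Y$ on the span of $\Phi$, which we identify with $\mathbb R^m$. Define
$$F(Y)=\mathrm{RSS}(S)-\mathrm{RSS}(S')-\lambda d,\qquad\text{so that }\nabla F=2(P_{S'}Y-P_SY)=2\Phi u .$$

**Lemma 2.2** *For fixed $\lambda$, the points $Y$ with three or more optimal subsets lie in a finite union of manifolds of dimension $m-2$. For almost every $Y$, no $\lambda$ has three optimal subsets.*

**Proof.** By (2.2), distinct optimal subsets have distinct fits. All fits lie on the sphere with diameter $[0,Y]$, so three distinct fits are not collinear. The gradients of the two equations defining a triple tie are therefore independent. The sets obtained for different $\lambda$ are dilates of one another, so their union is a null set. $\square$

### 2.2 Three Probabilistic Facts

**(P1)** Let the $r$ columns of $\Psi$ be independent and uniform on the unit sphere of $\mathbb R^{n'}$. Let $\Pi$ project on a fixed subspace of dimension $r'$. If $r+r'+\omega\le n'$, then with probability at least $1-4e^{-\omega}$,
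$$\|\Psi^T\Psi-I\|\le C\sqrt{(r+\omega)/n'},\qquad \|\Pi\Psi\|\le C\sqrt{(r+r'+\omega)/n'} .$$
See Vershynin (2012, Theorem 5.58) for the first bound. The second follows from the usual net argument.

**(P2)** For $\psi$ uniform on that sphere and a fixed vector $v$,
$$\mathbb P(|\langle\psi,v\rangle|>\omega)\le2e^{-n'\omega^2/(2\|v\|^2)},\qquad \mathbb P\big(\|\Pi\psi\|^2\le r'/(2n')\big)\le e^{-r'/11}.$$
The second bound is from Dasgupta and Gupta (2003).

**(P3)** Let $Z$ be Gaussian with identity covariance, and let $v$ be fixed. The laws of $Z$ and $Z+v$ are within total variation distance $\|v\|$. By the Cauchy–Schwarz inequality, $\mathbb P(Z+v\in E)\le e^{\|v\|^2/2}\,\mathbb P(Z\in E)^{1/2}$ for every measurable set $E$.

## 3 The Number of Selectable Subsets

### 3.1 Setting

Let $m\ge2$, $L=\log n$ and $W=m^2/n$. Fix a constant $B$. We assume the following.

- The columns $\phi_j$ are independent and uniform on the unit sphere of $\mathbb R^n$.
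- The noise $\varepsilon\sim N(0,I_n)$ is independent of $\Phi$.
- The vector $\beta$ is deterministic, with $\max_j|\beta_j|\le B\sqrt L$.
- $n\ge mL^{C_0}$, where $C_0$ is a sufficiently large constant, and $n$ is large.

Centering the columns and fitting an intercept only replaces $n$ by $n-1$.

Constants may depend on $B$. We write $a\lesssim b$ for $a\le L^Cb$, where $C$ does not depend on $C_0$. We write $a\approx b$ if $a\lesssim b$ and $b\lesssim a$. A quantity is *negligible* if it is $O(n^{-K})$ for a fixed $K$ that can be made as large as we wish by enlarging the constants. By (P1), $\Phi$ is well conditioned except with negligible probability.

Almost surely, distinct subsets have distinct residual sums of squares. By Lemma 2.2, the optimal subset is then unique except at finitely many values of $\lambda$, the *knots*, where there are exactly two. At a knot, let $S$ be the smaller subset and $S'$ the larger. Then
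$$N=\sum_{\text{knots}}1,\qquad T=\sum_{\text{knots}}s,\qquad m=\sum_{\text{knots}}d . \tag{3.3}$$

### 3.2 Main Result

**Theorem 3.1** *Under the assumptions of Section 3.1, the following hold.*

1. *If $m^{3/2}\le n\le m^2$, then $\mathbb EN\approx\sqrt n$ and $\mathbb ET\approx m^2/\sqrt n$.*
2. *If $n\le m^{3/2}$, then $(n/m)^{3/2}\lesssim\mathbb EN\lesssim(mn)^{1/3}$ and $\sqrt{mn}\lesssim\mathbb ET\lesssim m^2/\sqrt n$.*
3. *If $n\ge m^2$, then $\mathbb E(m-N)\lesssim m^2/\sqrt n$ and $\mathbb E(T-m)\lesssim m^2/\sqrt n$.*

The selectable subsets form a subsequence of the best subsets. So $T$ is also a lower bound for the number of entries and exits along the solutions of (FW). The next statement follows from the theorem and Markov's inequality, after enlarging $C_0$.

**Corollary 3.2** *Make the assumptions of Section 3.1, and let $n\to\infty$. If $n\le m^2/L^{C_0}$, then $N/m\to0$ in probability, and the expected number of entries and exits per covariate along the solutions of (FW) tends to infinity. If $n\ge m^2L^{C_0}$, then $N/m\to1$ in probability.*

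Independent $N(0,\sigma^2)$ coefficients with fixed $\sigma$, as used by Ni and Huo, satisfy our bound with probability $1-O(n^{-10})$ for a suitable $B$. Since $N\le m$ and $T\le m^2$, both results hold for them too.

## 4 Ties Between Optimal Subsets

Until Section 6.2, $\tau$ is fixed in $[n^{-4},L]$. All estimates are uniform over this range.

### 4.1 The Tie Measure

Let $\mathcal T(S,S')$ be the set of $Y$ at which $S$ and $S'$ are the only optimal subsets. It is a relatively open part of the hypersurface $F=0$, on which $\nabla F\neq0$. Let $p$ be the density of $Y$ given $\Phi$, and let $\mathrm d\sigma$ be surface measure. For a function $w$ of $(\Phi,Y,S,S')$, define
$$\Gamma(w)=\lambda\,\mathbb E\Big[\mathbf 1\{\Phi\text{ well conditioned}\}\sum_{S\ne S'}\int_{\mathcal T(S,S')}\frac{w\,p}{\|\nabla F\|}\,\mathrm d\sigma\Big].$$
We write $\Gamma(E)$ for $\Gamma(\mathbf 1_E)$, and $\Gamma(w;E)$ for $\Gamma(w\mathbf 1_E)$. The sum is over ordered pairs, so
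$$\Gamma(w(d,s))=\Gamma(w(-d,s)). \tag{4.4}$$

For $d>0$, apply the coarea formula to the function $Y\mapsto(\mathrm{RSS}(S)-\mathrm{RSS}(S'))/d$, whose gradient has length $\|\nabla F\|/d$. With $d_+=\max(d,0)$, this gives for every interval $I$ and every $w\ge0$
$$\mathbb E\Big[\mathbf 1\{\Phi\text{ well conditioned}\}\sum_{\text{knots in }I}w(d,s)\Big]=\int_I\Gamma\big(d_+\,w(d,s)\big)\,\frac{\mathrm d\lambda}{\lambda}. \tag{4.5}$$

### 4.2 Varying One Covariate

Fix $i$, and let $V$ be the span of the other columns. Decompose
$$\phi_i=\zeta+ae,\qquad Y=v+ze,$$
where $\zeta,v\in V$, $a>0$, and $e$ is a unit vector orthogonal to $V$. Given $\Phi$, the variable $z$ is $N(a\beta_i,1)$ and is independent of $v$. Moreover, $v=v_0+\beta_i\zeta$, where $v_0$ is the projection on $V$ of $\sum_{j\ne i}\beta_j\phi_j+\varepsilon$. Given the other columns, $v_0$ is independent of $\phi_i$.

Consider (1.1) without covariate $i$, for a response $v\in V$. Denote its value, optimal subset and residual by $H(v)$, $\hat S(v)$ and $\rho(v)$, with ties broken by a fixed rule. Since $H(v)\le\lambda m$, we have $\|\rho(v)\|\le\tau\sqrt m$. The function
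$$f(t)=H(v-t\zeta)-H(v)-t^2\|\zeta\|^2$$
is a minimum of affine functions of $t$, so it is concave. In the full problem, the best value with covariate $i$ minus the best value without it equals
$$G(z)=\min_t\,\{\lambda+t^2+f(t)-2atz\}.$$

The function $G$ is concave. At a zero of $G$, a minimizing $t$ is the coefficient of $\phi_i$ in an optimal subset, so $|t|\ge\tau$. Since $-2at$ is a supergradient there, $G$ has at most two zeros.

By Lemma 2.2, for almost every $v$ these zeros correspond one to one to the points of the sets $\mathcal T(S,S')$ with $i\in S'\setminus S$ on the line $v+\mathbb Re$. At such a point, $S=\hat S(v)$ and $\partial F/\partial z=2at$. Let $\gamma$ be the standard normal density. Projecting the surface integral on $V$ gives
$$\Gamma(w;\,i\in S'\setminus S)=\mathbb E\Big[\mathbf 1\{\Phi\text{ well conditioned}\}\sum_{z:\,G(z)=0}w\,\frac{\lambda\,\gamma(z-a\beta_i)}{2a|t|}\Big]. \tag{4.6}$$
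The last fraction is the *weight* of the zero. As $a^2\ge1/2$, it is at most $\tau\gamma(z-a\beta_i)\le\tau/2$. Consequently, for an event $E$ determined by $(\Phi,v)$,
$$\Gamma(E,\ i\in S'\setminus S)\le\tau\,\mathbb P(E,\ \Phi\text{ well conditioned}). \tag{4.7}$$
Summing over $i$ and using (4.4) gives $\Gamma(s)\le2m\tau$.

**Lemma 4.1** *Let $\eta=L^4\sqrt{m/n}$. Outside an event of negligible probability determined by $(\Phi,v)$, the function $G$ has two zeros $z_\pm$ and is positive between them. The zeros and their minimizers $t_\pm$ all have the form $\pm\tau(1+O(\eta))$. The weights are $\kappa_i^\pm(1+O(\eta))$, where*
$$\kappa_i^\pm=\tfrac12\,\tau\,\gamma(\pm\tau-\beta_i).$$

**Proof.** Let $\eta_1=C_1\sqrt{mL/n}$ with $C_1$ large. By (P1), $\|\zeta\|\le\eta_1$ except with negligible probability.

Take $t=\pm2^j\tau$ with an integer $j\ge0$. Given $\Phi$, the vector $v-t\zeta$ is a shift of $v_0$ by $(\beta_i-t)\zeta$. Also, $\langle\rho(v_0),\zeta\rangle=\langle\rho(v_0),\phi_i\rangle$, and the two vectors in the last product are independent. So (P3), Jensen's inequality and (P2) give
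$$\mathbb P\big(|\langle\rho(v-t\zeta),\zeta\rangle|>\eta_1|t|,\ \|\zeta\|\le\eta_1\big)\le\sqrt2\,\exp\Big(\frac{(\beta_i-t)^2\eta_1^2}2-\frac{C_1^24^jL}4\Big).$$
Since $(\beta_i-t)^2\eta_1^2\le4^j$, the sum over these $t$ is negligible.

Now $-2\langle\rho(v-t\zeta),\zeta\rangle-2t\|\zeta\|^2$ is a supergradient of $f$ at $t$. Outside the exceptional events, it is at most $4\eta_1|t|$ in absolute value at all the points $\pm2^j\tau$. By concavity, the one-sided derivatives of $f$ satisfy $|f'(t)|\le8\eta_1(\tau+|t|)$ everywhere. As $f(0)=0$ and $a^2=1-\|\zeta\|^2$, we obtain
$$z_+=\min_{t>0}\frac{\lambda+t^2+f(t)}{2at}=\tau(1+O(\eta_1)).$$
The same calculation over $t<0$ gives $z_-$.

The first-order condition for a minimizer reads $2t=2az_\pm+O(\eta_1(\tau+|t|))$. Hence $t_\pm=\pm\tau(1+O(\eta_1))$. Finally, $\tau+|\beta_i|\le2L$, so the weights have relative error $O(L^2\eta_1)$. $\square$

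## 5 The Size of a Tie

### 5.1 Two Bounds

**Theorem 5.1** *The tie measure has the following properties.*

1. *For $1\le R\le m$, we have $\Gamma(s;\,s\le R)\lesssim\sqrt{Rn}$.*
2. *There is a number $s_{\max}\lesssim1+W$ such that $\Gamma(s>s_{\max})$ is negligible.*

Summing part 1 over dyadic ranges of $s$ gives
$$\Gamma(\sqrt s)\lesssim\sqrt n,\qquad \Gamma(\min(s,b))\lesssim\sqrt{bn}\quad(b\ge1). \tag{5.8}$$

### 5.2 Proof of Theorem 5.1

Call $j\notin S$ *$h$-marginal* for $S$ if $(1-h)\tau\le g_j(S)\le\tau$.

For a nonempty set $A$, let $S_A$ minimize (1.1) among subsets disjoint from $A$, with ties broken by a fixed rule. It depends only on the columns outside $A$ and on $P_{A^c}y$. For $D\subset S_A$, put $K=S_A\setminus D$. Let $M^{A,D}$ be the matrix with rows $j\in A$ and columns $l\in A\cup D$ whose entries are $\langle\psi_{j|K},\psi_{l|K}\rangle$ for $j\ne l$, and zero for $j=l$.

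**Lemma 5.2** *For a large constant $C_2$, put $h_R=4C_2\sqrt{RL/n}$. Let $\mathcal E_i$ be the event that the following hold for all $A\ni i$, $D\subset S_A$ and $R\in[m]$.*

1. *$\|M^{A,D}\|\le C_2\sqrt{(|A|+|D|)L/n}$.*
2. *If $|A|\ge C_2L$, then $\|M^{A,\emptyset}\|_F^2\ge|A|^2/(96n)$.*
3. *If every member of $A\setminus\{i\}$ is $h_R$-marginal for $S_A$, then $|A|\le C_2(L+m\tau h_R)$.*

*Then $\mathcal E_i$ is determined by the pair $(\Phi,v)$ of Section 4.2, and it fails with negligible probability.*

**Proof.** The first claim holds because $S_A$, and $g_j(S_A)$ for $j\neq i$, depend on $y$ only through $v$. For the second, we intersect all events with the event that $\Phi$ is well conditioned.

Fix $A$ and $D$, and let $r=|A|+|D|$. We consider only outcomes with $D\subset S_A$. Let $\mathbb P_A$ be the law obtained by setting $\beta_j=0$ for $j\in A$. By (P3),
$$\mathbb P(E)\le e^{B^2L|A|}\,\mathbb P_A(E)^{1/2}.$$
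There are at most $n^r$ pairs $(A,D)$ for each $r$. For items 1 and 2 it therefore suffices to bound the failure probability under $\mathbb P_A$ by $4e^{-C'rL}$, with $C'$ large.

Under $\mathbb P_A$, condition on $y$ and on the columns outside $A$. This fixes $K$. The vectors $\psi_j=\psi_{j|K}$, $j\in A$, are then independent and uniform on the unit sphere of a space of dimension between $n/2$ and $n$. Item 1 follows from (P1) with $\omega=C'rL$. We use its first bound for the columns in $A$, and its second bound for the columns in $D$.

For item 2, number these vectors $\psi_1,\dots,\psi_r$. Let $\Pi_j$ project on the span of the first $j-1$. Then
$$\sum_{l<j}\langle\psi_l,\psi_j\rangle^2\ge\|\Pi_j\psi_j\|^2/3 .$$
The variables $\|\Pi_j\psi_j\|^2$ are independent. By (P2), each one with $j>r/2$ is below $r/(8n)$ with probability at most $e^{-r/44}$. The probability that $r/4$ or more of them are this small is at most $2^re^{-r^2/176}$. This is at most $e^{-C'rL}$ when $r\ge C_2L$. Otherwise item 2 holds.

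For item 3, return to $\mathbb P$, and condition on $\Phi$ and $P_{A^c}y$. The variables $\langle\phi_j,y\rangle$, $j\in A$, are Gaussian with covariance at least $I/2$. So any subvector of them has density at most one. Being $h$-marginal for $S_A$ confines $\langle\phi_j,y\rangle$ to a fixed set of length at most $2\tau h$. Thus
$$\mathbb P(r\text{ specified members of }A\text{ are }h\text{-marginal for }S_A,\ \Phi\text{ well conditioned})\le(2\tau h)^r. \tag{5.9}$$
Finally, $\binom mr(2\tau h)^r\le e^{-r}$ for $r\ge2e^2m\tau h$. Summing over $r$ and $R$ proves the claim. $\square$

Call a tie *regular* if $\mathcal E_i$ holds for every $i\in S'\setminus S$. By (4.7), the irregular ties have negligible $\Gamma$-measure.

**Lemma 5.3** *Let $\Phi$ be well conditioned. At a regular tie with $d\ge0$,*
$$\sum_{j\in S'\setminus S}(\tau-g_j(S))^2\le4C_2^2\lambda s^2L/n .$$
*If $s\le R\le m$, then at least $s/4$ members of $S'\setminus S$ are $h_R$-marginal for $S$.*

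**Proof.** Let $A=S'\setminus S$, $D=S\setminus S'$ and $K=S\cap S'$. Then $S_A=S$. The vector $\Phi u=\rho_S-\rho_{S'}$ is orthogonal to the columns in $K$, so
$$\rho_S-\rho_{S'}=\sum_{l\in A\cup D}\theta_l\,\psi_{l|K},\qquad \theta_l=u_l\|\phi_{l|K}\| .$$
Lemma 2.1 gives $\|\theta\|\le2\tau\sqrt s$. For $j\in A$, (2.2) gives $|\theta_j|\ge\tau$, because $K\subset S'\setminus\{j\}$.

For such $j$, we have $\psi_{j|K}\perp\rho_{S'}$ and $\|\phi_{j|S}\|\le\|\phi_{j|K}\|$. Therefore
$$g_j(S)\ge|\langle\psi_{j|K},\rho_S\rangle|=|\theta_j+(M^{A,D}\theta)_j|\ge\tau-|(M^{A,D}\theta)_j| .$$
Item 1 of Lemma 5.2 now gives the inequality. It implies that at most $s^2/(4R)\le s/4$ members of $A$ are not $h_R$-marginal. Since $|A|\ge s/2$, the second claim follows. $\square$

The next lemma shows that an optimal subset has few marginal covariates.

**Lemma 5.4** *Suppose that $\Phi$ is well conditioned, that all the events $\mathcal E_i$ hold, and that $S$ is the unique optimal subset. For $0<h<1$, the number of $h$-marginal covariates for $S$ is at most $CL^5(1+nh^2)$.*

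**Proof.** Let $A$ be the set of these covariates, and let $r=|A|$. We may assume $r\ge CL^3$. Choose the signs of $\psi_j=\pm\psi_{j|S}$ so that $\langle\psi_j,y\rangle\ge0$. Let $M$ have entries $\sqrt n\langle\psi_j,\psi_l\rangle$ off the diagonal and zeros on it. Applying Lemma 5.2 to $A$ and to its two-element subsets gives
$$\|M\|\le C\sqrt{rL},\qquad \max_{j,l}|M_{jl}|\le C\sqrt L,\qquad \|M\|_F^2\ge r^2/96 .$$

For $J\subset A$, add $\tau\sum_{j\in J}\psi_j$ to the fit. This lowers the residual sum of squares by
$$2\tau\sum_{j\in J}g_j(S)-\lambda\big(|J|+\mathbf 1_J^TM\mathbf 1_J/\sqrt n\big).$$
By optimality this is at most $\lambda|J|$. Hence $\mathbf 1_J^TM\mathbf 1_J\ge-2h\sqrt n\,|J|$. Averaging over a random $J$ with independent memberships yields
$$\pi^TM\pi\ge-2h\sqrt n\sum_j\pi_j\qquad\text{for all }\pi\in[0,1]^A. \tag{5.10}$$

Let $\chi$ have independent Bernoulli entries with mean $q=c'/L^3$, where $c'$ is a small constant. Put
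$$\chi'_j=q\,\mathbf 1\{(M\chi)_j<0\},\qquad \pi=(\chi+\chi')/2,\qquad X=M(\chi-q\mathbf 1).$$
For the rest of this proof, expectations are over this auxiliary randomness only. Both $\mathbb E\chi^TM\chi$ and $\chi'^TM\chi'$ are at most $q^2r\|M\|$. Also, $\sum_j|(M\mathbf 1)_j|\le r\|M\|$ and $\mathbb EX_j=0$, so
$$2\,\mathbb E\chi'^TM\chi\le-q\sum_j\mathbb E|X_j|+2q^2r\|M\| .$$
Substitute these bounds in (5.10), and use $\mathbb E\sum_j\pi_j\le qr$. For a uniformly chosen coordinate $\xi$ of $X$, we obtain
$$\mathbb E|\xi|\le4q\|M\|+8h\sqrt n .$$

On the other hand, the three bounds on $M$, together with $qr\ge1$, give $\mathbb E\xi^2\ge cqr$ and $\mathbb E\xi^4\le Cq^2r^2L^2$. By Hölder's inequality,
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge c\sqrt{qr}/L .$$
For small $c'$, the term $4q\|M\|$ is at most half of this bound. Hence $\sqrt{qr}\le CLh\sqrt n$, as required. $\square$

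We can now prove part 2 of the theorem. At a regular tie with $d\ge0$, take $R=s$. Let $A$ consist of the $h_s$-marginal members of $S'\setminus S$. Then $S_A=S$, so Lemma 5.3 and item 3 of Lemma 5.2 give
$$s/4\le C_2(L+m\tau h_s).$$
It follows that $s\le s_{\max}$ for a deterministic $s_{\max}\lesssim1+W$. Ties with $d<0$ are covered by (4.4).

For part 1, we may take $R$ to be an integer. Put $h=h_R$. By (4.4) and Lemma 5.3, up to a negligible term,
$$\Gamma(s;\,s\le R)\le8\sum_i\Gamma(i\in S'\setminus S,\ i\text{ is }h\text{-marginal for }S). \tag{5.11}$$
Evaluate the $i$th term by (4.6), outside the exceptional event of Lemma 4.1. For all $z\in(z_-,z_+)$ the optimal subset is the same set $\hat S(v)$, and $g_i(\hat S(v))$ is a 1-Lipschitz function of $z$.

Suppose that $i$ is $h$-marginal at $z_+$. Then it is $2h$-marginal for the optimal subset throughout $(z_+-h\tau,z_+)$. Since $|z_+-a\beta_i|\le3L$ and $3Lh\tau\le1$, the density of $z$ on this interval is at least $c\gamma(z_+-a\beta_i)$. So the probability of the interval is at least $ch$ times the weight of $z_+$. The same argument applies at $z_-$, and the two intervals are disjoint.

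The right side of (5.11) is therefore at most $C/h$ times the expected number of $2h$-marginal covariates for the optimal subset, plus a negligible term. By Lemma 5.4, it is $\lesssim(1+nh^2)/h\lesssim\sqrt{Rn}$. This proves Theorem 5.1.

## 6 Proof of Theorem 3.1

### 6.1 An Approximate Symmetry

Count each tie once for every entering covariate, and define
$$\nu(w)=\Gamma\Big(\frac{s+d}2\,w\Big)=\sum_i\Gamma(w;\,i\in S'\setminus S),\qquad \kappa=\sum_i(\kappa_i^++\kappa_i^-)\le m\tau .$$
By (4.4), $\Gamma$ is exactly symmetric about $d=0$. The next lemma says that $\nu$ is nearly symmetric about $d=1$. Comparing the two symmetries will determine the size of $d$.

**Lemma 6.1** *Let $m\ge3$. There is a number $\delta\lesssim\eta\kappa+n^{-10}$ such that $|\nu(1)-\kappa|\le\delta$ and*
$$|\nu(w(d,s))-\nu(w(2-d,s))|\le\delta\qquad\text{whenever }|w|\le1 .$$

**Proof.** The first claim follows from (4.6) and Lemma 4.1. For the second, fix $i$ and consider $z_+$; the other zero is treated in the same way. At this tie,
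$$S=\hat S(v),\qquad S'=\hat S(v-t_+\zeta)\cup\{i\},\qquad |t_+-\tau|\le C\eta\tau .$$

We first show that $\hat S(v-t_+\zeta)=\hat S(v-\tau\zeta)$ except with probability $\lesssim\eta$. By (P3), the laws of $(\Phi,v-\tau\zeta)$ and $(\Phi,v_0)$ are within total variation distance $\lesssim\eta$. So it suffices to bound the probability that the segment
$$\{v_0+t\zeta:\ |t|\le C\eta\tau\}$$
meets a tie of the model without covariate $i$. In that model $v_0$ is the projected response. Denote its density by $p^\circ$ and the tie measure by $\Gamma^\circ$. By Lemma 2.2, the segment almost surely meets no triple tie.

Except with negligible probability, the smaller design is well conditioned, $\|\zeta\|\le\eta_1$, and the product of $\zeta$ with the centered $v_0$ is $O(\eta_1\sqrt L)$. On this event, $p^\circ(v_0)\le2p^\circ(v_0+t\zeta)$ for all $|t|\le\tau$. The map $(Y,t)\mapsto Y-t\zeta$ on $\mathcal T(S,S')\times\mathbb R$ has Jacobian $|\langle\zeta,\nabla F\rangle|/\|\nabla F\|$. By the area formula, the probability given $\Phi$ that this event holds and the segment meets a tie is at most
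$$C\eta\tau\sum_{S\ne S'}\int_{\mathcal T(S,S')}|\langle\zeta,\nabla F\rangle|\,\frac{p^\circ}{\|\nabla F\|}\,\mathrm d\sigma .$$
The average of $|\langle\zeta,\nabla F\rangle|$ over $\phi_i$ is at most $\|\nabla F\|/\sqrt n$. By Lemma 2.1 this is at most $C\tau\sqrt{s/n}$. The probability in question is thus at most $C\eta\,\Gamma^\circ(\sqrt s)/\sqrt n$, plus a negligible term. By (5.8) it is $\lesssim\eta$.

Now define
$$d'=|\hat S(v-\tau\zeta)|-|\hat S(v)|,\qquad s'=|\hat S(v-\tau\zeta)\triangle\hat S(v)| .$$
By Lemma 4.1 and the preceding bound, the contribution of $z_+$ to (4.6) is $\kappa_i^+\,\mathbb E\,w(1+d',1+s')$. The error is $\lesssim\eta\kappa_i^+$, plus a negligible term.

By (P3), the pair $(v,v-\tau\zeta)$ is within total variation distance $\lesssim\eta$ of the pair $(v_0+\tau\zeta/2,\ v_0-\tau\zeta/2)$, jointly with the other columns. The latter pair is exchangeable given those columns, because $\zeta$ is symmetric and independent of $v_0$. Exchanging its members changes the sign of $d'$ and preserves $s'$. This replaces $1+d'$ by $2-(1+d')$. Summing over $i$ and the two zeros proves the lemma. $\square$

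### 6.2 Upper Bounds

We first restrict the range of $\lambda$. Write $\langle\phi_j,y\rangle=\beta_j+\langle\phi_j,y-\beta_j\phi_j\rangle$. By (P2), all these products are $O(\sqrt L)$ except with negligible probability. For a well conditioned design we then have $\|P_Sy\|^2\le CL|S|$, so the empty set is optimal for all $\tau\ge L$.

Given $\Phi$, the coefficients $\hat\beta_j$ of the full fit are Gaussian with variance at least one. So they all exceed $2n^{-4}$ in absolute value with probability at least $1-2mn^{-4}$. For a well conditioned design,
$$\mathrm{RSS}(S)-\mathrm{RSS}([m])\ge\tfrac12\sum_{j\notin S}\hat\beta_j^2,$$
and the full set is then optimal for all $\tau\le n^{-4}$.

Since $T\le m^2$, the exceptional events contribute $O(1/n)$ to the expectations in Theorem 3.1. We may therefore use (4.5) over $n^{-4}\le\tau\le L$, a range of measure $O(L)$ under $\mathrm d\lambda/\lambda$. By (3.3), the integrands for $N$ and $T$ are
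$$\alpha=\Gamma(d_+),\qquad U=\Gamma(s\,d_+).$$
Here and in Section 6.3 we assume $n\le m^2$, so $W\ge1$.

Take $b=W^{1/3}$. By (3.3), at most $m/b$ knots have $d>b$. By (4.5) and (5.8), the expected number of other knots is $\lesssim\sqrt{bn}$. Hence
$$\mathbb EN\lesssim m/b+\sqrt{bn}\lesssim(mn)^{1/3}.$$

For a second bound, let $w(d,s)$ be $d/\sqrt s$ truncated to $[-1,1]$. It is odd in $d$, so (4.4) gives $\nu(w)=\Gamma(dw)/2$. The function $w(d-1,s)$ changes sign when $d$ is replaced by $2-d$. By Lemma 6.1, $|\nu(w(d-1,s))|\le\delta/2$. Since $|w(d,s)-w(d-1,s)|\le s^{-1/2}$, we obtain
$$\Gamma(dw)\le\delta+2\nu(s^{-1/2})=\delta+\Gamma(\sqrt s).$$
Moreover, $|d|\le dw+\sqrt s$, so $2\alpha\le\delta+2\Gamma(\sqrt s)$. By (5.8),
$$\alpha+\delta\lesssim\Lambda,\qquad\text{where }\Lambda=\sqrt n+m^{3/2}/\sqrt n . \tag{6.12}$$
Thus $\mathbb EN\lesssim\Lambda$. For $n\ge m^{3/2}$ we have $\Lambda\le2\sqrt n$.

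For $T$, use
$$2U\le\sqrt W\,\Gamma(d_+^2)+\Gamma(s^2)/\sqrt W .$$
By (3.3) and (4.5), the integral of $\Gamma(d_+^2)$ is at most $m$. By part 2 of Theorem 5.1 and $\Gamma(s)\le2m\tau$, we have $\Gamma(s^2)\lesssim Wm$. Hence $\mathbb ET\lesssim m\sqrt W=m^2/\sqrt n$.

### 6.3 Lower Bounds

For each $i$ and large $n$,
$$\int_1^L\{\gamma(\tau-\beta_i)+\gamma(-\tau-\beta_i)\}\,\mathrm d\tau\ge1/4,$$
and the integrand is at most one. So the set of $\tau\in[1,L]$ with $\kappa\ge m/(16L)$ has length at least $1/8$. Its measure under $\mathrm d\lambda/\lambda$ is at least $1/(4L)$. Fix $\tau$ in this set. If $C_0$ is large enough, then $\delta\le\kappa/100$.

For an integer $j\ge0$, the exact symmetry (4.4) gives
$$\nu(d\ge j)-\nu(d\le-j)=\Gamma(d;\,d\ge j)\le\alpha .$$
Lemma 6.1 gives $\nu(d\ge j+2)\ge\nu(d\le-j)-\delta$. Subtracting, we find $\nu(d=j)\le\alpha+\delta$. By (4.4), also $\nu(d=-j)\le\nu(d=j)$. Thus no value of $d$ has $\nu$-measure above $\alpha+\delta$.

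Put $\ell=\kappa/(16(\alpha+\delta))$. If $\ell\ge1$, then $\nu(|d|<\ell)\le3\kappa/16$. Since $U=\nu(|d|)$ by (4.4), it follows that $U\ge\ell\kappa/4$. If $\ell<1$, then $U\ge\alpha\ge\kappa/20\ge\ell\kappa/20$. In both cases, (6.12) yields
$$U\gtrsim\frac{\kappa^2}{\alpha+\delta}\gtrsim\frac{m^2}\Lambda .$$
Part 2 of Theorem 5.1 gives $U\le s_{\max}\alpha$ up to a negligible term. Hence $\alpha\gtrsim n/\Lambda$. Integrating over our set of $\tau$ gives
$$\mathbb EN\gtrsim n/\Lambda,\qquad \mathbb ET\gtrsim m^2/\Lambda .$$
We have $\Lambda\le2\sqrt n$ for $n\ge m^{3/2}$, and $\Lambda\le2m^{3/2}/\sqrt n$ otherwise. Parts 1 and 2 of Theorem 3.1 follow.

### 6.4 Many Observations

Let $n\ge m^2$. By (3.3), both $m-N$ and $T-m$ are at most the sum of $s$ over the knots with $s\ge2$. At such a knot, $S'\setminus S$ contains two distinct indices $i$ and $j$, and $S=S_{\{i,j\}}$.

If the tie is regular, then $s\le s_{\max}\lesssim1$. By Lemma 5.3, $j$ is then $h$-marginal for $S$, for a deterministic $h\lesssim n^{-1/2}$. The event that $j$ is $h$-marginal for $S_{\{i,j\}}$ is determined by the pair $(\Phi,v)$ of covariate $i$. So (4.7) and (5.9) give
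$$\Gamma(s\,d_+;\,s\ge2)\lesssim m^2\tau^2h+n^{-10}\lesssim m^2/\sqrt n .$$
Integration in (4.5) proves part 3 and completes the proof of Theorem 3.1.

## 7 Discussion

The count $N$ covers all penalties at once, including those chosen from the data. It also covers criteria of the form $n\log\mathrm{RSS}(S)+\lambda|S|$. Indeed, by concavity of the logarithm, a minimizer $S^*$ of such a criterion solves (1.1) with penalty $\lambda\,\mathrm{RSS}(S^*)/n$.

In the first regime of Corollary 3.2, even an exact solver for (1.1), run at every $\lambda$, returns a vanishing fraction of the output of leaps-and-bounds. For all the other sizes, moving the size constraint into the objective leaves a strictly positive duality gap.

The result has three limitations.

- The counts are determined only up to powers of $\log n$, and the lower bounds in parts 1 and 2 concern expectations.
- For $n<m^{3/2}$ the bounds do not match. The loss comes from the error of order $\sqrt{m/n}$ in Lemma 6.1. The spin glass predictions suggest that $\sqrt n$ remains the correct order of $\mathbb EN$ there, but we have not proved this.
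- Correlated populations of covariates, very large coefficients, and $n$ proportional to $m$ are not covered.

## 8 Conclusion

For the random designs of Section 3.1, the constrained and penalized forms of subset selection give almost the same list of models only when $n$ is at least about $m^2$. Below this threshold, most best subsets are optimal for no penalty. For $m^{3/2}\le n\le m^2$, up to logarithmic factors, the penalized path contains $\sqrt n$ models and each covariate enters or leaves $m/\sqrt n$ times on average. The coming and going of covariates that Ni and Huo saw in data therefore occurs even when the covariates are generated independently.
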